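# Asymptotic power of the likelihood ratio test for contamination mixtures with unbounded parameter: light and heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the likelihood ratio test (LRT) of a known density against its contamination by another member of a parametric family, with no bound on the parameter. For general families satisfying a domination condition, we show that the power under the usual contiguous alternatives tends to the level, a fact previously known for Gaussian components. For translation mixtures in any dimension, with light or heavy tails, we obtain the whole asymptotic power function, uniformly over the mixing proportion and over bounded shifts. We also locate the detection threshold up to $o(1)$. In standardized units it is $\sqrt{2\log n}$ for Cauchy components, $\sqrt{2\log\log n}$ for Laplace or logistic components, and $\sqrt{\log\log n}$ for every density proportional to $\exp(-|x|^\gamma)$ with $\gamma>1$.

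**Keywords:** Likelihood ratio test, mixture models, power, contiguity, coupling, heavy tails.

**Short title:** Power of the LRT with unbounded parameter

## 1 Introduction

The behaviour of the LRT in mixture models depends strongly on whether the parameter set is compact. On a compact set, the statistic converges to a functional of a Gaussian process; see Gassiat (2002) and the references therein. Without compactness it may diverge, as Hartigan (1985) discovered for normal mixtures. In that case the null limit law was found by Bickel and Chernoff (1993) and Liu and Shao (2004). Null results for exponential and gamma mixtures are given by Ciuperca (2002) and Liu et al. (2003).

This paper is about power. Given i.i.d. observations $X_1,\dots,X_n$ with density $g$, consider

$$(H_0):\ g=f_0\qquad\text{against}\qquad(H_1):\ g=(1-\pi)f_0+\pi f_t,\quad 0\le\pi\le1,\ |t|\le T. \tag{1}$$

Azaïs, Gassiat and Mercadier (2004), referred to below as AGM, proved two results for real $t$. Their Theorem 7 says that the power under contiguous alternatives tends to the level if one lets first $n$, and then $T$, tend to infinity. Their Theorem 8 treats the unrestricted test, $T=\infty$, for Gaussian components. In the same Gaussian model, Hall and Stewart (2005) showed that power appears at a threshold of order $(\log\log n/n)^{1/2}$. Shi and Drton (2024) found the same rate for the split LRT. These results for $T=\infty$ rest on the strong approximation of Bickel and Chernoff, and we know of no counterpart for other components.

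Let $\lambda_n$ be the LRT statistic for (1), where $T=T_n\to\infty$ at any speed and $T_n=\infty$ is allowed. Our results are the following.

- For general families, the Kolmogorov distance between the laws of $\lambda_n$ under $(H_0)$ and under regular contiguous alternatives tends to zero. The alternatives need not be mixtures. This is Theorem 1 in Section 2.
- For translation mixtures on $\mathbb R^d$, the test with critical value $c_{n,\alpha}$ and size $\alpha$ has power
$$\alpha+(1-\alpha)\,\Phi\big(s_n-\sqrt{2c_{n,\alpha}}\big)+o(1),\qquad s_n^2=n\pi^2\int\frac{(f_t-f_0)^2}{f_0},$$
uniformly in $\pi\in[0,1]$ and bounded $t$. Here $\Phi$ is the standard normal distribution function. This is Theorem 2 in Section 3, our main result. Contiguous alternatives correspond to $s_n=O(1)$.
- The quantity $\sqrt{2c_{n,\alpha}}$ is evaluated up to $o(1)$ for polynomial and exponential-power tails, so that the power becomes explicit. This is done in Section 4.

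The proofs, gathered in Section 5, do not use a null limit law to obtain the power. For distant $t$, the likelihood increases when observations are moved outwards. A statistically undetectable number of such moves outweighs the whole effect of the alternative, and this gives a stochastic ordering in both directions. The device is akin to sprinkling in percolation (Grimmett, 1999). Couplings of null and alternative samples were used for higher criticism by Donoho and Kipnis (2021); see also Ditzhaus (2019) for the lack of local power of related tests. Moderate values of $t$ are handled by moment bounds on the likelihood ratio field, in the manner of Ibragimov and Has'minskii (1981).

### Practical consequences and scope

- Leaving the parameter unrestricted costs little for light tails and much more for polynomial tails. The squared signal $s_n^2$ must be of order $\log\log n$ in the first case and $\log n$ in the second.
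- The results are asymptotic and concern a simple null hypothesis. Alternatives whose shift tends to infinity are not covered by Theorem 2.

## 2 Power of the LRT under contiguous alternatives for general contamination mixtures

Let $\Theta$ be an unbounded closed subset of $\mathbb R^d$, and let $P$ be the law with density $f=f_0$. The densities $f_t$, $t\in\Theta$, vanish wherever $f$ does, and $\ell_t(x)=f_t(x)/f(x)$ is continuous in $t$. For $\mathbb U\subset\Theta$, set

$$L_n(\pi,t)=\sum_{i=1}^n\log\big(1-\pi+\pi\ell_t(X_i)\big),\qquad \lambda_n(\mathbb U)=\sup_{\pi\in[0,1],\,t\in\mathbb U}L_n(\pi,t),$$

with $\lambda_n(\emptyset)=0$. Throughout, $\lambda_n=\lambda_n(|t|\le T_n)$, where $T_n\le\infty$ and $T_n\to\infty$.

We write $\|\cdot\|_k$ for the norm of $L^k(P)$. The law of the sample is $\mathbb P_0$ under $(H_0)$, $\mathbb P_{\pi,t}$ under the mixture in (1), and $\mathbb P_Q$ when the observations have law $Q$. The Hellinger distance is given by $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Recall that the total variation distance between $\mathbb P_Q$ and $\mathbb P_{Q'}$ is at most $\sqrt n\,H(Q,Q')$.

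Let $K$ be a set with $P(K)\ge9/10$, and let $M>0$, $N\ge3$. We call $\mathbb U$ **$(K,M,N)$-remote** if there is a set $S$, disjoint from $K$ and with $P(S)>0$, such that each $t\in\mathbb U$ admits $\eta_t\in(0,1/N]$ with

$$\ell_t\le\eta_t\ \text{ on }K,\qquad \int_S\min\{\ell_t/\eta_t,\,N\}\,dP\ \ge\ M\sqrt{P(S)}. \tag{2}$$

The basic tool is a finite-sample inequality in which the size of $\mathbb U$ plays no role.

**Proposition 1** *Let $\mathbb U$ be $(K,M,N)$-remote and let $dQ=q\,dP$. Put $s=\sqrt n\,H(Q,P)$ and $\Delta^2=\int_{K^c}(\sqrt q-1)^2dP$. Then*

$$\sup_u\big|\mathbb P_Q(\lambda_n(\mathbb U)>u)-\mathbb P_0(\lambda_n(\mathbb U)>u)\big|\le3\sqrt n\,\Delta+\frac{24(1+s)}M+\frac{4N}{\sqrt n}.$$

To apply it to $\lambda_n$, we introduce Assumptions (E).

**(E)**

- (E1) Each $\ell_t$ is in $L^2(P)$, and $\lambda_n(|t|\le T)=O_{\mathbb P_0}(1)$ for each finite $T$.
- (E2) For all $\varepsilon,M>0$, there exist $K,N,T$ such that $P(K)\ge1-\varepsilon$ and $\{t\in\Theta:|t|>T\}$ is $(K,M,N)$-remote.

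A sequence $dQ_n=q_n\,dP$ is called **regular** if the functions $n(\sqrt{q_n}-1)^2$ are uniformly integrable under $P$. This holds whenever $\sqrt n(\sqrt{q_n}-1)$ or $\sqrt n(q_n-1)$ is relatively compact in $L^2(P)$. In particular, the contiguous alternatives of AGM are regular.

**Theorem 1** *Assume (E). Then $\lambda_n\to\infty$ in $\mathbb P_0$-probability and, for every regular sequence $(Q_n)$,*

$$\lim_{n\to\infty}\ \sup_u\big|\mathbb P_{Q_n}(\lambda_n>u)-\mathbb P_0(\lambda_n>u)\big|=0.$$

*Thus, whatever the critical values, the difference between power and size tends to zero.*

Since $T_n$ is arbitrary, a diagonal argument also gives the version in which $n\to\infty$ first and $T\to\infty$ afterwards. For Gaussian components, Theorem 1 and the null limit of Liu and Shao (2004) give Theorem 8 of AGM. We now describe two classes of examples.

### 2.1 Translation mixtures

Here $\Theta=\mathbb R^d$ and $f_t=f(\cdot-t)$, where $f$ is a positive continuous Lebesgue density. For $\kappa\in(0,1]$, $r>0$ and $z\ne0$, consider the property

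$$\operatorname{Leb}\Big\{w:\ |w|\le1,\ f\Big(z-r\frac z{|z|}+w\Big)\ge\kappa f(z)\Big\}\ge\kappa. \tag{3}$$

It says that the density does not drop much when one moves towards the origin.

**Corollary 1** *Assume (E1). Suppose that, for some $\kappa$ and every fixed $r\ge1/\kappa$, (3) holds for all large $|z|$. Then (E2) holds, and Theorem 1 applies.*

**Remarks:**

- By Theorem 1 and Section 2.1.1 of AGM, (E1) holds if $f$ is $C^2$ and $\sup_{|t|\le T}(f+|\nabla f|+|\nabla^2f|)(\cdot-t)/f\in L^2(P)$ for each $T$.
- The condition on (3) holds if $f$ is within constant factors of a nonincreasing function of $|x|$. On the line, it holds if both tails of $f$ are eventually monotone.
- On the line it also holds if $f(z+x)/f(z)\to1$ as $|z|\to\infty$, for each $x$. Hence only the first two of the five conditions (H) in Corollary 1 of AGM are needed for the conclusion on power.

### 2.2 Mixtures in exponential families

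Let $\ell_t(x)=\exp(\langle t,x\rangle-\psi(t))$, with $\psi$ finite on $\mathbb R^d$ and $P$ not carried by a hyperplane. Then (E1) holds by Section 2.1.4 of AGM. Suppose that for each $r>0$ there is $p>0$ with $P(\langle t,X\rangle\ge(r+1)|t|)\ge p$ for all large $t\in\Theta$.

Take $K=\{|x|\le r\}$, $S=K^c$ and $\eta_t=e^{r|t|-\psi(t)}$. On the above half-space, $\ell_t\ge e^{|t|}\eta_t$, and therefore $\eta_t\le e^{-|t|}/p$. So (2) holds for large $t$ with $N=\max(3,M/p)$, and Theorem 1 applies. Poisson mixtures with $\Theta=[-1,\infty)$ are an example.

## 3 The asymptotic power function for translation mixtures with unbounded parameter

We now go beyond contiguity. Let $f=e^{-V}$ be as in Section 2.1. Assumptions (T) require the following, for some $\kappa\in(0,1]$, $b\in[0,1)$ and $a,C>0$.

**(T)**

- (T1) Property (3) holds whenever $1/\kappa\le r\le|z|/2$.
- (T2) $V$ is locally Lipschitz and $|\nabla V|\le C(1+|V|)^b$ a.e.
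- (T3) $f(x)\le C(1+|x|)^{-d-a}$.
- (T4) $\int|\nabla f(x-t)-\nabla f(x)|\,dx\le C|t|^\kappa$ for $|t|\le1$.

Condition (T4) holds if $\nabla f$ has bounded variation. Assumptions (T) are met in every dimension by the spherical Gaussian and Student densities and by $f\propto e^{-|x|^\gamma}$, $\gamma\ge1$. They are also met by the logistic density and by $f\propto1/\cosh$.

Fix $\alpha\in(0,1)$. Let $c_{n,\alpha}$ be the $(1-\alpha)$-quantile of $\lambda_n$ under $\mathbb P_0$, and let $\alpha_n=\mathbb P_0(\lambda_n>c_{n,\alpha})$. Thus $\alpha_n=\alpha$ unless this quantile is an atom. Set

$$s_n(\pi,t)=\sqrt n\,\pi\,\|\ell_t-1\|_2 .$$

**Theorem 2** *Assume (T) and fix $T_0<\infty$. There is $\rho>0$, depending only on $f$, such that*

$$\mathbb P_{\pi,t}(\lambda_n\le u)=\mathbb P_0(\lambda_n\le u)\ \Phi\big(\sqrt{2u}-s_n(\pi,t)\big)+o(1), \tag{4}$$

*uniformly in $u\ge0$, $|t|\le T_0$ and $\pi\in[0,1]$ with $s_n(\pi,t)\le n^\rho$. Moreover, uniformly in $|t|\le T_0$ and in all $\pi\in[0,1]$,*

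$$\mathbb P_{\pi,t}(\lambda_n>c_{n,\alpha})=\alpha_n+(1-\alpha_n)\,\Phi\big(s_n(\pi,t)-\sqrt{2c_{n,\alpha}}\big)+o(1). \tag{5}$$

Formula (4) says that, under the alternative, $\sqrt{2\lambda_n}$ behaves as the maximum of two independent variables: a null copy of itself and a $N(s_n,1)$ variable. By comparison, the Neyman–Pearson test has limiting power $\Phi(s-\Phi^{-1}(1-\alpha))$ when $s_n\to s$.

## 4 Critical values and speed of separation

In this section $T_n=\infty$. To make (5) explicit, it is enough to know $c_{n,\alpha}$ up to $o(\sqrt{c_{n,\alpha}})$.

**Theorem 3** *The following hold under $\mathbb P_0$.*

*(a) Assume (T) with $b=0$, and $f(x)\sim A|x|^{-d-a}$ as $|x|\to\infty$, where $A>0$. Let $A'=\lim_{r\to\infty}r^aP(|X|>r)$, and let $G$ have distribution function $\exp(-e^{-x})$. Then, in distribution,*

$$\lambda_n-\frac da\log n\ \longrightarrow\ \frac{d+a}a\,(G+\log A')+\log\frac{\max f}A-1.$$

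*(b) Assume (T) with $b=0$, and $V(x)=\beta|x|^\gamma+O(1)$ with $\beta>0$ and $0<\gamma\le1$. Then*

$$\lambda_n=\frac d\gamma\log\log n+O_{\mathbb P_0}(\log\log\log n).$$

*(c) Let $d=1$ and $f\propto e^{-|x|^\gamma}$ with $\gamma>1$. Then*

$$\lambda_n=\frac12\log\log n+O_{\mathbb P_0}(\log\log\log n).$$

The quantiles of $\lambda_n$ inherit these expansions, so (5) gives:

**Corollary 2** *Uniformly in $\pi\in[0,1]$ and $|t|\le T_0$, the power of the LRT is*

$$\alpha_n+(1-\alpha_n)\,\Phi\big(s_n(\pi,t)-b_n\big)+o(1),$$

*where $b_n$ is as follows.*

| Case | $b_n$ | Examples on the line |
|---|---|---|
| (a) | $\sqrt{(2d/a)\log n}$ | Cauchy ($a=1$), Student with $a$ degrees of freedom |
| (b) | $\sqrt{(2d/\gamma)\log\log n}$ | Laplace, logistic, $1/\cosh$ (all with $\gamma=1$) |
| (c) | $\sqrt{\log\log n}$ | Gaussian ($\gamma=2$) |

**Remarks:**

- The case $\gamma=2$ of (c) is the model of Hall and Stewart (2005). Its threshold is shared by all $\gamma>1$, and the threshold jumps by a factor $\sqrt2$ at $\gamma=1$.
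- No limit law is claimed in (b) or (c).

## 5 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one.

We shall use the following fact. For $0<p\le1/2$:

$$\text{if }\ell_t(X_i)\le\tfrac13\text{ for all but at most }np/2\text{ indices, then }L_n(\cdot,t)\text{ attains its maximum on }[0,p]. \tag{6}$$

Indeed, $L_n(\cdot,t)$ is concave. Each term of its derivative at $p$ is at most $1/p$, and is at most $-2/3$ when $\ell_t(X_i)\le1/3$. So this derivative is at most $n/2-(3n/4)(2/3)=0$.

### 5.1 Proof of Proposition 1

We may assume that the bound is less than 1.

⋆ *Reduction to a perturbation inside $K$.* By Cauchy–Schwarz on $K^c$, $|Q(K)-P(K)|\le2\Delta$. In particular $Q(K)>0$. Let $\tilde Q$ have $P$-density $qP(K)/Q(K)$ on $K$ and $1$ on $K^c$. Then

$$H^2(Q,\tilde Q)=\Delta^2+\big(\sqrt{Q(K)}-\sqrt{P(K)}\big)^2\le9\Delta^2.$$

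Replacing $Q$ by $\tilde Q$ thus costs $3\sqrt n\Delta$, and $H(\tilde Q,P)\le4s/\sqrt n$. Let $(Q_1,Q_2)$ be either $(P,\tilde Q)$ or $(\tilde Q,P)$. It suffices to show

$$\mathbb P_{Q_1}(\lambda_n(\mathbb U)>u)\le\mathbb P_{Q_2}(\lambda_n(\mathbb U)>u)+24(1+s)/M+4N/\sqrt n. \tag{7}$$

⋆ *Moving mass from $K$ to $S$.* Put $\varepsilon=4(4s+1)/M<1$ and $\zeta=\varepsilon\sqrt{P(S)/n}$. Define the probability measure

$$Q_2^+=Q_2+\zeta\big[P(\cdot\mid S)-Q_2(\cdot\mid K)\big].$$

Bounding $H^2$ by the chi-square divergence gives $H^2(Q_2^+,Q_2)\le\zeta^2/P(S)+\zeta^2/P(K)\le2\varepsilon^2/n$. So replacing $Q_2$ by $Q_2^+$ costs at most $\sqrt2\,\varepsilon\le24(1+s)/M$.

The negative part of $Q_2^+-Q_1$ is carried by $K$, and its positive part dominates $\zeta P(\cdot\mid S)$. Their common mass $p$ satisfies $0<p\le(4s+1)/\sqrt n$.

⋆ *Coupling.* Let $(X_i,Y_i)$ be i.i.d. copies of the maximal coupling of $Q_1$ and $Q_2^+$. Thus each index belongs to a random set $I$ with probability $p$, and $X_i=Y_i$ for $i\notin I$. For $i\in I$, $X_i$ and $Y_i$ are drawn independently from the normalized negative and positive parts.

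By Chebyshev's inequality, the probability that more than $n/4$ of the $X_i$ lie outside $K$ is at most $4/n\le2N/\sqrt n$. Suppose that this does not happen and that $\lambda_n(\mathbb U)>u$ for the sample $X$. By (6), there are $t\in\mathbb U$ and $\pi\le1/2$ with $L_n^X(\pi,t)>u$. Take the first such pair in a fixed countable dense set, so that it is a measurable function of $X$.

Put $\theta=\pi/(1-\pi)\le1$ and $\psi=\min\{\ell_t/\eta_t,N\}$. Since $\theta\eta_t\psi\le1$, we have $\log(1+\theta\ell_t)\ge\theta\eta_t\psi/2$ everywhere. On $K$ we have $\log(1+\theta\ell_t)\le\theta\eta_t$. Hence

$$L_n^Y(\pi,t)-L_n^X(\pi,t)\ge\theta\eta_t\sum_{i\in I}\Big(\frac{\psi(Y_i)}2-1\Big).$$

Given $(X,I)$, the variables $\psi(Y_i)$, $i\in I$, are i.i.d. with values in $[0,N]$. By (2), their mean $\mu$ satisfies

$$\mu\ge\frac{\varepsilon M}{p\sqrt n}\ge\max\Big\{4,\frac4{p\sqrt n}\Big\},$$

and their variance is at most $N\mu$. If $I\ne\emptyset$, the sum is therefore negative with conditional probability at most $4N/(\mu|I|)\le Np\sqrt n/|I|$. Since $|I|$ is binomial, $\mathbb E[1_{I\ne\emptyset}/|I|]\le2/(np)$.

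So, outside a further event of probability at most $2N/\sqrt n$, we have $\lambda_n(\mathbb U)>u$ for the sample $Y$ too. This proves (7). ∎

### 5.2 Proof of Theorem 1

⋆ *Divergence.* We follow Hartigan's argument. If $\ell_t\le1/3$ on $K$, then $2/3\le\int_{K^c}\ell_t\,dP\le\|\ell_t\|_2\sqrt{P(K^c)}$. Hence (E2) implies $\|\ell_t\|_2\to\infty$ as $|t|\to\infty$. The unit vectors

$$\varphi_t=(\ell_t-1)/\|\ell_t-1\|_2$$

then tend to 0 in $L^1(P)$, and so weakly in $L^2(P)$. For any $J$, we can thus choose $t_1,\dots,t_J$ such that the Gram matrix of the $\varphi_{t_j}$ is arbitrarily close to the identity.

For fixed $y>0$, the usual second order expansion gives

$$\sum_i\log\Big(1+\frac y{\sqrt n}\varphi_{t_j}(X_i)\Big)=\frac y{\sqrt n}\sum_i\varphi_{t_j}(X_i)-\frac{y^2}2+o_{\mathbb P_0}(1).$$

For large $n$, the left side is at most $\lambda_n$. The central limit theorem yields $\liminf\mathbb P_0(\lambda_n>y^2/4)\ge1-\Phi(y)^J$. Since $J$ and $y$ are arbitrary, $\lambda_n\to\infty$.

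⋆ *Comparison.* By Oosterhoff and van Zwet (1979), $\mathbb P_{Q_n}$ is contiguous to $\mathbb P_0$ if $nH^2(Q_n,P)$ is bounded and $nQ_n(q_n\ge k_n)\to0$ whenever $k_n\to\infty$. Both conditions follow from regularity, because $q\le4(\sqrt q-1)^2$ for $q\ge4$.

Fix $T$. By (E1) and the divergence, $\lambda_n=\lambda_n(T<|t|\le T_n)$ with high probability under $\mathbb P_0$, and hence under $\mathbb P_{Q_n}$. Take $K,N,T$ from (E2) and apply Proposition 1. The upper limit of the Kolmogorov distance is at most

$$3\sup_n\Big(\int_{K^c}n(\sqrt{q_n}-1)^2dP\Big)^{1/2}+\frac CM.$$

By uniform integrability, this tends to 0 as $\varepsilon\to0$ and $M\to\infty$. ∎

### 5.3 Proof of Corollary 1

By (3) with $r=1/\kappa$, $\kappa^2f(z)$ is at most the probability of a unit ball centred at distance $1/\kappa$ from $z$. Hence $f$ tends to 0 at infinity.

Let $K$ be compact, with $f\ge\delta>0$ on $K$. For large $t$, let $x_t$ maximize $f(\cdot-t)$ on $K$, and put

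$$z=x_t-t,\qquad\eta_t=f(z)/\delta,\qquad y=x_t-rz/|z|.$$

Then $\ell_t\le\eta_t$ on $K$. If (3) holds, then $f_t/\eta_t\ge\kappa\delta$ on a subset of the ball $B(y,1)$ of measure at least $\kappa$. Consequently,

$$B(y,1)\subset S\cap\{Nf\ge\kappa\delta\}\quad\Longrightarrow\quad\int_S\min\{\ell_t/\eta_t,N\}\,dP\ge\kappa^2\delta. \tag{8}$$

Take for $K$ a large ball, and let $S=\{|x|\ge r/2\}$. Fix $r$ so large that $S\cap K=\emptyset$, that $M\sqrt{P(S)}\le\kappa^2\delta$, and that $B(y,1)\subset\{r/2\le|x|\le2r\}$ whatever $t$. Then choose $N\ge3$ with $Nf\ge\kappa\delta$ on this annulus. Since $\eta_t\to0$, (2) holds for all large $t$. ∎

### 5.4 Three lemmas under Assumptions (T)

We first collect some elementary facts. By (T3), $\int f^{1-\delta_0}<\infty$ for some $\delta_0\in(0,1)$. Hence

$$P(f\le\delta)\le C\delta^{\delta_0}. \tag{9}$$

Put $U=1+\log(\max f/f)$. By (T2), $U^{1-b}$ is Lipschitz. So, for every $\varepsilon>0$,

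$$U(x+t)\le(1+\varepsilon)U(x)+C_\varepsilon|t|^{1/(1-b)}. \tag{10}$$

For bounded $t$, this gives $f(x+t)\ge cf(x)^2$ and $|\log\ell_t|\le\varepsilon U+C_\varepsilon$. Since $\int e^{\delta_0U}dP<\infty$, the functions $\ell_t$, $1/\ell_t$ and $\dot\ell_t=\nabla_t\ell_t=\ell_t\nabla V(\cdot-t)$ are bounded in every $L^k(P)$, $k<\infty$, for bounded $t$.

Fix a ball $K_0$ with $P(K_0)\ge0.99$, and an integer $T_1$ such that $\ell_t\le1/3$ on $K_0$ for $|t|\ge T_1$. For such $t$, $\|\ell_t-1\|_1\ge1$. The map $t\mapsto\|\ell_t-1\|_1=\int|f_t-f|$ is subadditive. So, for bounded $t$,

$$c|t|\le\|\ell_t-1\|_1\le\|\ell_t-1\|_k\le C_k|t|. \tag{11}$$

Let $E_n$ be the event that at most $n/64$ observations lie outside $K_0$. It has high probability under $\mathbb P_{Q_n}$ whenever $H(Q_n,P)\to0$. On $E_n$, by (6), only $\pi\le1/32$ matters when $|t|\ge T_1$.

**Lemma 1** *There is $k_0$ such that, for all large $s$, the set $\{|t|>s^{2k_0}\}$ is $(K,s^2,s^{k_0})$-remote for some $K$ with $P(K^c)\le s^{-8}$.*

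*Proof.* Put

$$\delta=s^{-9/\delta_0},\quad\delta_1=\delta^{12/\delta_0},\quad N=\delta_1^{-3}=s^{k_0},\quad K=\{f\ge\delta\},\quad S=\{f\le\delta_1^{1/3}\}.$$

By (9), $P(K^c)\le s^{-8}$ and $\kappa^2\delta/\sqrt{P(S)}\ge c/\delta\ge s^2$.

Let $|t|>N^2$, and use the notation of Section 5.3. At $r=1/\kappa$ we have $f(y)\ge c\delta^2>\delta_1$. By continuity, we can choose $r\ge1/\kappa$ with $f(y)=\delta_1$. On $B(y,1)$ we then have $c\delta_1^2\le f\le C\delta_1^{1/2}$, so the inclusion in (8) holds.

By (T3), $|x_t|$ and $|y|$ are at most $1/\delta_1$. Hence $|z|\ge|t|/2$ and $r\le2/\delta_1\le|z|/2$, so (3) holds by (T1). Finally, $\eta_t\le C/(\delta|t|)\le1/N$. ∎

The next lemma bounds a likelihood ratio field. Put $m=d+2$. For $dQ=q\,dP$ with $q>0$, write $L_Q=\sum_i\log q(X_i)$.

**Lemma 2** *Let $D=(-\infty,\sigma_0]\times B$, where $B\subset\mathbb R^d$ is a union of $\nu$ closed unit cubes. Let $g=g_{\sigma,\xi}$, $(\sigma,\xi)\in D$, be positive densities, locally Lipschitz in the parameter, with centred scores $\nabla\log g$. Put $h=H(g,f)$, $\tau=\sqrt n\,h$ and $L=\sum_i\log(g/f)(X_i)$. Suppose that $h>0$ and that, for some $c_1>0$ and $\Gamma\ge1$,*

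$$h(\sigma',\xi)\ge c_1e^{(\sigma'-\sigma)/2}h(\sigma,\xi)\quad\text{for }\sigma'\ge\sigma, \tag{12}$$

$$\int|\nabla\log g|^k\,g\le\Gamma^k(1+\tau)^kh^2\quad\text{for }k=2\text{ and }k=2m. \tag{13}$$

*If $\sqrt nH(Q,P)\le s$ and $x\ge4$, then, with $C$ depending only on $d$ and $c_1$,*

$$\mathbb P_Q\Big(\sup_DL>\max\{1,L_Q+x\}\Big)\le C\nu\,\Gamma^m(s+\sqrt x)^{2m}e^{-x}.$$

*Proof.* Put $\varepsilon=1/x$ and

$$F=\big(e^{(1-\varepsilon)L/m}-1\big)_+,\qquad Y=\big(1-e^{-(1-\varepsilon)L/m}\big)_+^m+|\nabla L|^m.$$

Since $m>d+1$, Sobolev's inequality gives, on each unit cube of $D$,

$$\sup F^m\le C\int(F^m+|\nabla F|^m)\le C\int e^{(1-\varepsilon)L}\,Y.$$

Fix a parameter value. A change of measure and the Cauchy–Schwarz inequality give

$$\mathbb E_Q\big[e^{(1-\varepsilon)(L-L_Q)}Y\big]=\mathbb E_g\big[e^{\varepsilon(L_Q-L)}Y\big]\le\big(\mathbb E_ge^{2\varepsilon(L_Q-L)}\big)^{1/2}\big(\mathbb E_gY^2\big)^{1/2}.$$

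We have $\mathbb E_ge^{(L_Q-L)/2}\le e^{-nH^2(g,Q)/2}$ and $4\varepsilon\le1$. By Jensen's inequality and the triangle inequality for $H$, the first factor is at most $e^{-\varepsilon(\tau-s)_+^2}$.

The square of the first term of $Y$ is at most $(1-e^{-L/2})^2$, whose expectation under $g$ is at most $\tau^2$. For the second term, we use (13) and Rosenthal's inequality for centred i.i.d. vectors,

$$\mathbb E\Big|\sum_{i=1}^nZ_i\Big|^{2m}\le C\big(n\mathbb E|Z_1|^{2m}+(n\mathbb E|Z_1|^2)^m\big).$$

Altogether, $(\mathbb E_gY^2)^{1/2}\le C\Gamma^m\tau(1+\tau)^{2m-1}$.

By (12), for fixed $\xi$ and $j\in\mathbb Z$, the set $\{\sigma:2^j\le\tau<2^{j+1}\}$ has length at most $C$. Summing over $j$,

$$\int\tau(1+\tau)^{2m-1}e^{-\varepsilon(\tau-s)_+^2}\,d\sigma\le C(s+\varepsilon^{-1/2})^{2m}.$$

Summing over the cubes, we obtain

$$\mathbb E_Q\Big[e^{-(1-\varepsilon)L_Q}\sup_DF^m\Big]\le C\nu\,\Gamma^m(s+\sqrt x)^{2m}.$$

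On the event in the lemma, the variable in brackets is at least $ce^{(1-\varepsilon)x}=ce^{x-1}$. Markov's inequality concludes. ∎

**Lemma 3** *Put $d'=d+mb/(1-b)$. If $\sqrt nH(Q,P)\le s$, $R\ge1$ and $x\ge4$, then*

$$\mathbb P_Q\big(E_n,\ \lambda_n(|t|\le R)>\max\{1,L_Q+x\}\big)\le CR^{d'}(s+\sqrt x)^{2m}e^{-x}.$$

*Proof.* We apply Lemma 2 to $g=(1-\pi)f+\pi f_t$ on two regions. In both, the scores are centred because $\ell_t-1$ and $\dot\ell_t$ have $P$-mean zero. Note also that $h\ge\pi\|\ell_t-1\|_1/2$.

⋆ *The region $T_1\le|t|_\infty\le\lceil R\rceil$, $\pi\le1/2$.* Take $\sigma=\log\pi$ and $\xi=t$. Here $h\ge\pi/2$. The function $h^2$ is convex in $\pi$ and vanishes at 0. So $\partial_\sigma h^2\ge h^2$, which gives (12).

With $w=\pi f_t/g\in[0,1]$, the scores are

$$S_\sigma=1-f/g=w-\pi f/g\in[-1,1],\qquad S_t=w\,\nabla V(\cdot-t).$$

Since $f/g\le2$,

$$\int S_\sigma^2\,g=\int(\sqrt g-\sqrt f)^2\big(1+\sqrt{f/g}\big)^2\le6h^2,\qquad\int w^2g\le12h^2+8\pi^2\le44h^2. \tag{14}$$

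For $k\ge2$, we have $\int|S_t|^kg\le C\int U_t^{kb}w^2g$, where $U_t=U(\cdot-t)$. By (14), the set $\{U_t\le C_1|t|^{1/(1-b)}\}$ contributes at most $C|t|^{kb/(1-b)}h^2$.

If $C_1$ is large, (10) gives $U\le(1+\delta_0/2)U_t$ on the complement. There $w^2g\le2\pi^2\ell_tf_t\le2\pi^2e^{\delta_0U_t/2}f_t$, so the complement contributes at most $C\pi^2\le Ch^2$. Thus (13) holds with $\Gamma=CR^{b/(1-b)}$, and $\nu\le CR^d$.

⋆ *The region $|t|_\infty\le T_1$.* Put $j=8m/\kappa$. For $\sigma\le0$, $y\in[0,1]$ and $v$ in a face of $[-T_1,T_1]^d$, set

$$r=e^\sigma+y^j,\qquad t=rv,\qquad\pi=e^\sigma/r,\qquad\xi=(y,v).$$

These $2d$ parametrizations cover all pairs with $\pi>0$ and $0<|t|_\infty\le T_1$. We have $g/f=1+e^\sigma\Psi$, where

$$\Psi=\frac{\ell_{rv}-1}r=\int_0^1\langle v,\dot\ell_{urv}\rangle\,du,\qquad\nabla_v\Psi=\dot\ell_{rv},\qquad r\,\partial_r\Psi=\int_0^1\langle v,\dot\ell_{rv}-\dot\ell_{urv}\rangle\,du.$$

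By (11), $ce^\sigma\le h\le Ce^\sigma$, which gives (12).

The three displayed functions are bounded in every $L^k(P)$, and $\|r\partial_r\Psi\|_1\le Cr^\kappa$ by (T4). The inequality $\mathbb E|Z|^k\le(\mathbb E|Z|\;\mathbb E|Z|^{2k-1})^{1/2}$ then yields $\|r\partial_r\Psi\|_{4m}\le Cr^{1/j}$. Since $\partial_\sigma r\le r$ and $\partial_yr\le jr^{1-1/j}$, we get $\|\nabla(g/f)\|_{4m}\le Ce^\sigma$.

Finally, $f/g\le1+1/\ell_t$. So, for $2\le k\le2m$,

$$\int|\nabla\log g|^kg=\int|\nabla(g/f)|^k(f/g)^{k-1}dP\le Ce^{k\sigma}\le Ch^2.$$

Thus (13) holds with $\Gamma$ and $\nu$ bounded. ∎

Taking $Q=P$ in Lemma 3 proves (E1). By Corollary 1, (T) therefore implies (E). The same choice shows that, if $R=R_n\to\infty$, then with high probability under $\mathbb P_0$,

$$\lambda_n(|t|\le R)\le d'\log R+(m+1)\log\log R. \tag{15}$$

### 5.5 Proof of Theorem 2

Take $0<\rho<\min\{1/6,1/(2k_0)\}$. It suffices to prove (4) along arbitrary sequences $(\pi_n,t_n,u_n)$, and we may pass to subsequences. Write $s=s_n(\pi_n,t_n)$, which we may assume positive. The alternative $Q_n$ has $P$-density $1+s\varphi/\sqrt n$, where $\varphi=\varphi_{t_n}$. By (11), $\varphi$ is bounded in every $L^k(P)$.

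If $s$ is bounded, then $(Q_n)$ is regular, and (4) follows from the two assertions of Theorem 1. Assume from now on that $s\to\infty$ with $s\le n^\rho$.

Write $\lambda_n=\max\{\lambda_n',\lambda_n''\}$, where $\lambda_n'$ is the supremum over the admissible $t$ with $|t|\le s^{2k_0}$, and $\lambda_n''$ is the supremum over the other admissible $t$. For fixed $v\ge0$ and large $n$, let $Q_{n,v}$ have density $1+(s-v)\varphi/\sqrt n$. This is the same mixture with a smaller weight.

⋆ *The term $\lambda_n'$.* Put $W_n=n^{-1/2}\sum_i\varphi(X_i)-s$. Under $Q_n$ it is centred, and it converges to $N(0,1)$ by Lyapunov's theorem. Also $n^{-1}\sum_i\varphi^2(X_i)=1+O_{\mathbb P}(s/\sqrt n)$.

We use the inequality $|\log(1+y)-y+y^2/2|\le|y|^3/\min\{1,1+y\}$, in which $1+y\ge\min\{1,\ell_{t_n}\}$ here. Since $s^3=o(\sqrt n)$, we obtain under $Q_n$

$$L_{Q_{n,v}}=\frac{s^2}2+(s-v)W_n-\frac{v^2}2+o_{\mathbb P}(1). \tag{16}$$

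By Lemma 3 with $x=C\log s$, we have $L_{Q_n}\le\lambda_n'\le L_{Q_n}+C\log s$ with high probability. Hence, under $Q_n$,

$$\sqrt{2\lambda_n'}=s+W_n+o_{\mathbb P}(1). \tag{17}$$

⋆ *The term $\lambda_n''$.* Let $A_n=\{\lambda_n''\le u_n\}$. We may assume $\mathbb P_0(A_n)\to p$. Apply Proposition 1 to $Q_{n,v}$, with the set $K$ of Lemma 1. We have

$$n\Delta^2\le s^2\|\varphi\|_4^2\,P(K^c)^{1/2}\le Cs^{-2},\qquad\frac{1+s}M=\frac{1+s}{s^2},\qquad\frac N{\sqrt n}\le n^{\rho k_0-1/2}.$$

All three tend to zero. Therefore

$$\mathbb P_{Q_{n,v}}(A_n)\to p\qquad\text{for every }v\ge0. \tag{18}$$

⋆ *Independence.* Along a subsequence, $(1_{A_n},W_n)$ converges in law under $Q_n$ to some $(I,W)$. By (16), the likelihood ratio of $\mathbb P_{Q_{n,v}}$ to $\mathbb P_{Q_n}$ converges jointly to $e^{-vW-v^2/2}$, which has mean one. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) and (18) give

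$$\mathbb E[Ie^{-vW}]=p\,\mathbb E[e^{-vW}]\qquad\text{for all }v\ge0.$$

By uniqueness of Laplace transforms, $\mathbb E[I\mid W]=p$. Together with (17), this yields

$$\mathbb P_{Q_n}(\lambda_n\le u_n)=\mathbb P_0(A_n)\,\Phi(\sqrt{2u_n}-s)+o(1).$$

It remains to replace $\mathbb P_0(A_n)$ by $\mathbb P_0(\lambda_n\le u_n)$. The difference is at most $\mathbb P_0(\lambda_n'>u_n)$. When $u_n\ge s^2/8$, it tends to 0 by (15). When $u_n<s^2/8$, the factor $\Phi(\sqrt{2u_n}-s)$ tends to 0. This proves (4).

⋆ *Proof of (5).* Let $R_n^*$ be twice the radius of the smallest centred ball containing $\{f\ge n^{-2/\delta_0}\}$. By (9), all observations lie in this level set with high probability under $\mathbb P_0$. On that event, $\ell_t(X_i)\le1$ for all $i$ and all $|t|>R_n^*$, so that

$$\lambda_n\le\lambda_n(|t|\le R_n^*). \tag{19}$$

By (T3), $R_n^*\le n^C$. Hence (15) gives $c_{n,\alpha}=O(\log n)$.

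For $s\le n^\rho$, (5) follows from (4). For $s>n^\rho$, the right side of (5) tends to 1. So does the left side: (11) gives $nH^2(Q_n,P)\ge cs^2$, whence

$$\mathbb P_{Q_n}(\lambda_n\le c_{n,\alpha})\le e^{c_{n,\alpha}/2}\,\mathbb E_{Q_n}e^{-L_{Q_n}/2}\le e^{c_{n,\alpha}/2-cs^2}\to0.\qquad∎$$

### 5.6 Proof of Theorem 3(a)

Let $\ell^*=\max f/\min_if(X_i)$. The variable $a\log\max_i|X_i|-\log(nA')$ converges in law to $G$. It is therefore enough to show

$$\lambda_n=\log(\ell^*/n)-1+o_{\mathbb P_0}(1). \tag{20}$$

For the lower bound, take $\pi=1/n$ and place the mode of $f_t$ at the observation of smallest density. Then $L_n(\pi,t)\ge\log(\ell^*/n)+(n-1)\log(1-1/n)$.

For the upper bound, put

$$\varepsilon_1=\frac1{2(d+a)},\qquad\varepsilon_2=\frac{d\,\varepsilon_1}{2(d+2a)},\qquad r=n^{1/a-\varepsilon_1},\qquad R=n^{1/a-\varepsilon_2}.$$

Since $\log(\ell^*/n)=(d/a)\log n+O_{\mathbb P_0}(1)$ and $d'=d$, (15) shows that $\{|t|\le R\}$ may be discarded.

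The probability that two observations of norm at least $R/2$ lie within $2r$ of each other is at most $Cn^2r^dR^{-d-2a}\to0$. So, with high probability, every ball $B(t,r)$ with $|t|>R$ contains at most one observation.

The tail of $1/f(X_1)$ has index $a/(d+a)<1$, whence $\sum_i1/f(X_i)=O_{\mathbb P_0}(n^{(d+a)/a})$. Uniformly in $t$, therefore,

$$\sum_{i:\,X_i\notin B(t,r)}\ell_t(X_i)\le Cr^{-d-a}\sum_i\frac1{f(X_i)}=O_{\mathbb P_0}(\sqrt n).$$

Applying $\log(1+y)\le y$ to these observations gives, uniformly in $\pi$ and $|t|>R$,

$$L_n(\pi,t)\le\log(1+\pi\ell^*)-\pi n\,(1-o_{\mathbb P_0}(1)).$$

Since $\ell^*/n\to\infty$, maximizing over $\pi\ge0$ proves (20). ∎

### 5.7 Proof of Theorem 3(b) and (c): upper bounds

In case (b), $R_n^*\le C(\log n)^{1/\gamma}$ and $d'=d$. The bound follows from (15) and (19).

In case (c), put $r=(\log n)^{1/\gamma}$. With high probability all $|X_i|\le r$. Then moving $t$ from outside $[-r,r]$ to the nearest endpoint increases every $\ell_t(X_i)$. By symmetry, (E1) and (6), we need only consider $T_1\le t\le r$ and $\pi\le1/32$.

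Since $\pi/2\le h\le\sqrt{2\pi}$, this region lies in $\{h\le1/4\}$, on which $\pi\le1/2$. We shall apply Lemma 2 along the level curves of $h$. The notation is that of (14), with $\sigma=\log\pi$.

⋆ *Concentration of the weight $w^2g$.* In the variable $z=x-t$, $w^2g$ is within constant factors of

$$\omega(z)=\min\big\{\pi^2f(z)^2/f(z+t),\ \pi f(z)\big\}.$$

Thus $\int\omega\le Ch^2$. The first expression is the smaller one exactly for $z\le z_1$, where $V(z_1+t)-V(z_1)=-\log\pi$.

Let $z_0=t/(2^{1/(\gamma-1)}-1)$. This is the only zero of $2V'(z)-V'(z+t)$, and it is simple. The ratio

$$\frac{2V'(z)-V'(z+t)}{V'(z)-V'(z_0)}$$

is a positive continuous function of $z/t$ which tends to 1 at infinity. So it is at least some $c_0\in(0,1]$.

Let $z_*$ be the point of $[0,z_0]$ nearest to $z_1$, and put $\mu=V'(z_*)$. Then

$$\frac{-(\log\omega)'(z)}{V'(z)-\mu}\ge c_0\qquad\text{for }z\ne z_*,z_1.$$

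Indeed, for $z<z_1$ the numerator is $2V'(z)-V'(z+t)$, and $z_*$ lies between $z$ and $z_0$. For $z>z_1$ the numerator is $V'(z)$, and $z_*$ lies between $0$ and $z$.

Let $\omega_0(z)=\exp\{-c_0[V(z)-V(z_*)-\mu(z-z_*)]\}$. On each side of $z_*$, the ratio $\omega/\omega_0$ decreases with $|z-z_*|$, while $|V'-\mu|^k$ increases. So on each side, the mean of $|V'-\mu|^k$ under the normalized weight $\omega$ is at most its mean under $\omega_0$.

The latter mean is bounded for bounded $z_*$. As $z_*\to\infty$, it is $O(z_*^{k(\gamma/2-1)})$, by Laplace's method after the substitution $z=z_*u$. With $\varrho=(1+z_*)^{\gamma/2-1}$, we conclude that

$$\int|V'-\mu|^k\omega\le C\varrho^kh^2. \tag{21}$$

⋆ *Scores along level curves.* We claim that $\mu\pi\le C\varrho h$. This is clear if $z_*\le1$. Otherwise $\omega\ge\omega(0)=c\pi^2e^{t^\gamma}$ on $[0,1]$, so that $\pi\le Che^{-t^\gamma/2}$, while $\mu/\varrho\le Ct^{\gamma/2}$.

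The score in the direction $\partial_t-\mu\partial_\sigma$ is $S^*=w(V'(\cdot-t)-\mu)+\mu\pi f/g$. By (21) and the claim, $\int|S^*|^kg\le C\varrho^kh^2$ for $k\ge2$. Moreover,

$$\big|(\partial_t-\mu\partial_\sigma)h^2\big|=\Big|\int\big(1-\sqrt{f/g}\big)S^*g\Big|\le C\varrho h^2,\qquad\partial_\sigma h^2\ge h^2.$$

Hence $(\log h,t)$ are $C^1$ coordinates. Differentiation in $t$ at fixed $h$ is $\partial_t-\mu'\partial_\sigma$, with $|\mu'-\mu|\le C\varrho$. By (14), its score has $k$-th moment at most $C\varrho^kh^2$. The score for $\log h$ is at most $2|S_\sigma|$ in absolute value.

⋆ *Length of the level curves.* Put $\bar\varrho(t)=r^{\gamma/2-1}$ if $\gamma\ge2$, and $\bar\varrho(t)=(1+\min\{t,r-t\})^{\gamma/2-1}$ if $\gamma<2$. For large $n$,

$$\varrho\le C(1+\tau)\,\bar\varrho(t).$$

For $\gamma\ge2$, this follows from $z_*\le Cr$. For $\gamma<2$ and $\tau>\log n$, it follows from $\varrho\le1$. For $\gamma<2$ and $\tau\le\log n$, note that $\omega(z)\ge f(z+t)$ when $z\ge z_1$. So $P(X\ge t+z_1)\le C(\log n)^2/n$. This forces $z_1\ge r-t-1$, and hence $1+z_*\ge c(1+\min\{t,r-t\})$.

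Now apply Lemma 2 with $Q=P$, in the coordinates $\log h\le\log(1/4)$ and $\xi=\int_{T_1}^t\bar\varrho$. Condition (12) is immediate, $\Gamma$ is bounded, and $\nu\le Cr^{\gamma/2}=C\sqrt{\log n}$. The choice $x=\frac12\log\log n+(m+1)\log\log\log n$ gives the upper bound. ∎

### 5.8 Proof of Theorem 3(b) and (c): lower bounds

Put $l=\log\log n$ and $r=(\log n)^{1/\gamma}$. We construct points $t_1,\dots,t_J$ such that

$$n^c\le\|\ell_{t_j}\|_2\le\|\ell_{t_j}\|_4\le n^{1/20},\qquad\frac{\int\ell_{t_j}\ell_{t_k}dP}{\|\ell_{t_j}\|_2\|\ell_{t_k}\|_2}\le Ce^{-cl^2}\quad(j\ne k). \tag{22}$$

⋆ *Case (b).* Subadditivity of $|x|^\gamma$ gives $\ell_t\le C/f(t)$. Integration over $B(t,1)$ gives $\|\ell_t\|_2^2\ge c/f(t)$. So the ratio in (22) is at most

$$C\int\sqrt{f_{t_j}f_{t_k}}\le Ce^{-c|t_j-t_k|^\gamma}.$$

Take points at mutual distance at least $l^{2/\gamma}$ in the annulus $\frac1{60}\log n\le\beta|t|^\gamma\le\frac1{30}\log n$. This gives (22) with $J\asymp r^dl^{-2d/\gamma}$.

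⋆ *Case (c).* We have $\|\ell_t\|_2^2\ge ce^{t^\gamma}$ and $\|\ell_t\|_4\le Ce^{Ct^\gamma}$. So the first part of (22) holds on $[\varepsilon r,2\varepsilon r]$, for a small fixed $\varepsilon$.

The ratio in (22) equals $\int\sqrt{p_{t_j}p_{t_k}}$, where $p_t$ is the density proportional to $f_t^2/f$. Now $p_t(x)\propto\exp\{-t^\gamma\chi(x/t)\}$, with $\chi(y)=2|y-1|^\gamma-|y|^\gamma$. The function $\chi$ has a unique, nondegenerate minimum at $y_0=1+z_0/t>1$, and

$$\chi(y)-\chi(y_0)\ge c\min\{|y-y_0|^2,|y-y_0|\}.$$

Hence $p_t$ gives mass at most $Ce^{-cl^2}$ to $\{|x-y_0t|>l\,r^{1-\gamma/2}\}$. Points with spacing $2l\,r^{1-\gamma/2}$ therefore satisfy (22), by Cauchy–Schwarz, with $J\asymp r^{\gamma/2}/l$.

⋆ *Conclusion.* Let $\varphi_j=\varphi_{t_j}$ and $G_j=n^{-1/2}\sum_i\varphi_j(X_i)$. By (22), $\|\varphi_j\|_4\le n^{1/20}$, and the covariance matrix $\Sigma$ of $(G_j)$ satisfies $\Sigma-I_J\to0$ in Frobenius norm. So the total variation distance between $N(0,\Sigma)$ and $N(0,I_J)$ tends to 0.

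By Bentkus (2003), for standardized i.i.d. vectors $Z_i$ in $\mathbb R^J$, the error in the central limit theorem over convex sets is at most $CJ^{1/4}\mathbb E|Z_1|^3/\sqrt n$. Here this is at most $CJ^{7/4}n^{3/20-1/2}\to0$.

Put $y=(2\log J-2\log\log J)^{1/2}$. Since $J(1-\Phi(y))\to\infty$, we get $\max_jG_j>y$ with high probability.

Take $\pi_j=y/(\sqrt n\|\ell_{t_j}-1\|_2)\le1/2$. The inequality $\log(1+v)\ge v-v^2/2-|v|^3$, valid for $v\ge-1/2$, gives

$$L_n(\pi_j,t_j)\ge yG_j-\frac{y^2}2-\frac{y^2}2\Big|\frac1n\sum_i\varphi_j^2(X_i)-1\Big|-\frac{y^3}{n^{3/2}}\sum_i|\varphi_j(X_i)|^3.$$

The sum over $j$ of the last two terms has expectation $O(Jy^3n^{3/20-1/2})=o(1)$. Therefore $\lambda_n\ge\log J-\log\log J-1$ with high probability.

Finally, $\log J$ equals $(d/\gamma)\,l+O(\log l)$ in case (b) and $l/2+O(\log l)$ in case (c). ∎
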